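# On the reduction of multidimensional regression to Gaussian white noise under exponential α-mixing, when the law of the noise is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ terms of an exponentially α-mixing process $(Y,X)$, where $Y=f(X)+\xi$, the design $X$ is uniform on $[0,1]^d$ and the centered noise $\xi$ is independent of it. We construct randomizations of the data whose output is Gaussian in total variation. They use neither the law of the noise nor the dependence structure. If $f$ is bounded and $\xi$ is sub-Gaussian, $n^{1-\varepsilon}$ wavelet coefficients can be made jointly Gaussian up to any prescribed power of $1/n$, with asymptotically the covariance of the empirical coefficients. If $\xi$ only has a finite variance and $f$ lies in a Besov ball with $s>\max(d/2,d/p)$, the data can be turned into a white noise observation of $f-\int f$ with noise level of order $n^{-1/2}$. The condition on $s$ is necessary, and so is the removal of $\int f$ under a variance bound alone. Both constructions rest on a general result for means of α-mixing vectors.

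**Keywords:** nonparametric regression; α-mixing dependence; Le Cam deficiency; Gaussian approximation; wavelet methods

**Classification:** 62G08, 62B15, 60F05

## 1. Introduction

Let $(Y_t,X_t)_{t\in\mathbb Z}$ be strictly stationary, with

$$Y_t=f(X_t)+\xi_t. \tag{1.1}$$

Here $X_1$ is uniform on $[0,1]^d$, the process $(\xi_t)$ is centered and independent of $(X_t)$, and $f$ is unknown. We observe $(Y_t,X_t)$ for $1\le t\le n$.

Chesneau [10] studied (1.1) when

- **(i)** both the design and the noise may be dependent, with exponentially decreasing α-mixing coefficients,
- **(ii)** the noise may be unbounded and its law is unknown.

His aim was to carry the wavelet theory of the Gaussian *i.i.d.* model over to this setting. For the mean integrated squared error (MISE) over Besov balls, he obtained the rate $(\ln n/n)^{2s/(2s+d)}$ for sub-Gaussian noise and $((\ln n)^2/n)^{2s/(2s+d)}$ for noise with a finite variance. Later results for dependent data, such as [1], [13] and [2], also concern particular procedures and losses. We ask whether the whole Gaussian theory can be carried over at once, by transforming the data themselves into a white noise observation.

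This is a question about Le Cam's deficiency. For independent Gaussian errors it was answered in [5], [4] and [23]; see [18] for additive models. For $d=1$, independent errors with a known smooth density are treated in [17], and local medians of independent errors in [8]. Under dependence there are results for Gaussian errors of known covariance, see, e.g., [15], and a local result for autoregression with a known innovation density and $s>5/2$ [16]. These works rely on likelihoods. Under **(i)** and **(ii)** the data need not have a density or a Markov structure, and the transformation may not use their law. High-dimensional central limit theorems, such as [9], do allow α-mixing, but they are restricted to hyperrectangles and related convex sets.

Our main tool is a randomization of the mean of α-mixing vectors with norms at most $n^{1/2-\delta}$ and a bounded second moment matrix (Theorem 5.1). Its output is close in total variation to a Gaussian vector with the correct mean and an observed covariance, and asymptotically no variance is added. For (1.1) under **(i)** we prove the following.

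- For bounded $f$ and sub-Gaussian noise, $n^{1-\varepsilon}$ wavelet coefficients can be made Gaussian with error $O(n^{-A})$, for any prescribed $A$ (Theorem 4.1). No smoothness is needed.
- For noise with a finite variance and $s>\max(d/2,d/p)$, one transformation produces the entire white noise experiment for $f-\int f$ (Theorem 4.2). With slightly more than two moments, $\int f$ can be included. If the errors are independent, the noise level can be taken arbitrarily close to their standard deviation.
- Neither the restriction on $s$ nor the one on $\int f$ can be removed (Theorem 4.3).

Under the assumptions of Theorem 4.2, every estimator, test or confidence set of the white noise model therefore has a version for (1.1) with asymptotically the same risk, for every bounded loss. The reduction goes in one direction only, since (1.1) may be far more informative than white noise, for instance when $\xi=0$.

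Several ingredients are borrowed. We use Lindeberg's method (see [24] for mixing sequences), the completion of a quadratic variation [3], multilinear substitutes for the exponential [21], and localization by a pilot estimator [22]. Multipliers with prescribed moments come from the wild bootstrap [20], and signed kernels are approximated by Markov kernels in [19]. The step that we believe to be new is Lemma 4.1 combined with Proposition 5.1. There, rare large multipliers, whose variance is taken back from a Gaussian term, cancel the unknown higher cumulants without estimating them.

Section 2 lists the assumptions and Section 3 describes the wavelet basis. Section 4 contains the constructions and the results. The proofs are in Section 5.

## 2. Assumptions

We use the assumptions of [10], with the same numbering.

**Assumptions on the noise.**

**H1.** $\mathbf E(e^{t\xi_1})\le c_0e^{\sigma^2t^2/2}$ for all $t\in\mathbb R$.

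**H2.** $\mathbf E(\xi_1^2)\le\sigma^2$.

**α-mixing assumption.** For a stationary process $(W_t)$, let $\alpha_m$ be the supremum of $|\mathbf P(E\cap E')-\mathbf P(E)\mathbf P(E')|$ over $E\in\sigma(W_t,\,t\le0)$ and $E'\in\sigma(W_t,\,t\ge m)$.

**H3.** The process $W_t=(Y_t,X_t)$ satisfies $\alpha_m\le\gamma e^{-\beta m}$ for $m\ge1$.

**Boundedness assumptions.**

**H4.** $\|f\|_\infty\le K$.

**H5.** For every $m\ge1$, $(X_0,X_m)$ has a density bounded by $K'$.

**Notation.** All the constants above are positive, and none of them enters our constructions. The letters $C,c$ denote positive constants. They, and the meaning of "$n$ large", depend only on the basis and on the numerical parameters in the statement considered. All bounds are thus uniform in $f$ and in the law of the process.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\preceq$ for the semidefinite order. We set $[y]_b=\max(-b,\min(y,b))$. The total variation distance between the laws of two random elements is $d_{TV}$. The letter $G$ denotes a standard Gaussian vector or sequence, independent of everything introduced before it.

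## 3. Preliminaries on wavelets

**3.1 Wavelet basis.** We use a continuously differentiable, boundary corrected tensor-product basis of $\mathbb L_2([0,1]^d)$ [11]. It starts at a level $j_0$ whose scaling functions span a space containing the constants. The wavelets $\Psi_{j,\nu}$ of level $j$ are supported in cubes of side $C2^{-j}$ with bounded overlap, and

$$|\Psi_{j,\nu}|\le C2^{jd/2},\qquad|\nabla\Psi_{j,\nu}|\le C2^{j(1+d/2)}.$$

We rotate the scaling functions so that the first one is $e_1\equiv1$, and list the wavelets after them, level by level. This gives an orthonormal basis $(e_i)_{i\ge1}$. We put $\theta_i=\langle f,e_i\rangle$.

Fix $\varepsilon\in(0,1/4]$. Let $J$ be the largest integer with $D=2^{Jd}\le n^{1-\varepsilon}$. The vector $e=(e_1,\dots,e_D)^\top$ collects the levels below $J$, and

$$\sup_x|e(x)|^2\le CD. \tag{3.1}$$

**3.2 Besov balls.** Let $d_j=(\langle f,\Psi_{j,\nu}\rangle)_\nu$. For $s>0$ and $p,r\in[1,\infty]$, we write $f\in B^s_{p,r}(M)$ if

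$$\Big(\sum_{i\le2^{j_0d}}\theta_i^2\Big)^{1/2}+\Big\|\big(2^{j(s+d/2-d/p)}\|d_j\|_{\ell_p}\big)_{j\ge j_0}\Big\|_{\ell_r}\le M.$$

If $s\ge\max(d/2,d/p)+\varepsilon d$, such an $f$ satisfies

$$\|d_j\|_{\ell_2}\le C2^{-jd(1/2+\varepsilon)}, \tag{3.2}$$

and hence also **H4**.

## 4. Randomized wavelet coefficients and results

**4.1 Introduction.** We first describe a randomization $\mathcal R_{\delta,A}$ of arbitrary vectors $T_1,\dots,T_n\in\mathbb R^D$. Its parameters are $\delta\in(0,1/2]$ and $A\ge1$. Set

$$k=\lceil5A/\delta\rceil,\qquad\ell=\lceil n^{\delta/10}\rceil,\qquad L=\ell^2,\qquad\kappa=\ell^3,\qquad\eta=\ell^{-1/2}.$$

Let $\mathbf 1=(1,\dots,1)^\top\in\mathbb R^k$ and $\Lambda_0=(kI-\mathbf 1\mathbf 1^\top)/(k-1)$. Define

$$P(x)=\sum_{q=0}^k\frac{k^q}{q!}\binom kq^{-1}\sum_{i_1<\dots<i_q}x_{i_1}\cdots x_{i_q},\qquad x\in\mathbb R^k.$$

This polynomial is affine in each variable, and $P(t,\dots,t)=\sum_{q\le k}(kt)^q/q!$.

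**Lemma 4.1.** *For $\kappa$ larger than a constant depending on $k$, there is an explicit random pair $(\omega,\Lambda)$, with $\omega\in\mathbb R^k$ and $0\preceq\Lambda\preceq\kappa^2I$, such that*

- **(a)** *$P$ is the Taylor polynomial of degree $k$ at $0$ of $x\mapsto\mathbf E\exp(\omega^\top x-x^\top\Lambda x/2)$,*
- **(b)** *$\mathbf E|\omega|^{k+1}\le C\kappa^{k+1}$ and $\|\mathbf E\Lambda-\Lambda_0\|\le C/\kappa$, where $C$ depends only on $k$.*

For $n$ large, $\mathcal R_{\delta,A}$ consists of three steps.

1. Form the block sums $U_i=L^{-1/2}\sum_tT_t$, where $i(L+\ell)-L<t\le i(L+\ell)$. For $b\le B_1=\lfloor n/(k(L+\ell))\rfloor$, let $\mathbf U_b$ be the matrix with columns $U_{(b-1)k+1},\dots,U_{bk}$. Put $B_0=\lfloor B_1/\ell\rfloor$, $B=B_1-B_0$ and $n'=kBL$.

2. Draw independent copies $(\omega_b,\Lambda_b)_{1\le b\le B_1}$ of $(\omega,\Lambda)$ and compute
$$Q_0=\frac1{kB_0}\sum_{b=1}^{B_0}\mathbf U_b\Lambda_b\mathbf U_b^\top,\qquad Q_1=\frac1{kB}\sum_{b=B_0+1}^{B_1}\mathbf U_b\Lambda_b\mathbf U_b^\top.$$

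3. Return $\hat\Sigma=(n/n')(Q_0+2\eta I)$ and
$$Z=\frac1{\sqrt{n'}}\Big(\frac1{\sqrt{kB}}\sum_{b=B_0+1}^{B_1}\mathbf U_b\omega_b+(Q_0+2\eta I-Q_1)_+^{1/2}G\Big),$$
where $(\cdot)_+$ is the positive part of a symmetric matrix.

In our construction $\omega=\mathbf 1$ except with probability $O(\kappa^{-3})$. So $Z$ is essentially the empirical mean, with a few blocks reweighted and a small Gaussian term added.

**4.2 Transformation I and result.** Let $\theta=(\theta_1,\dots,\theta_D)^\top$. The normalized empirical wavelet coefficients have covariance

$$\Gamma=\mathbf{Cov}\Big(n^{-1/2}\sum_{t=1}^nY_te(X_t)\Big).$$

Let $(Z,\hat\Sigma)$ be the output of $\mathcal R_{\varepsilon/4,A}$ applied to $T_t=[Y_t]_{n^{\varepsilon/8}}\,e(X_t)$.

**Theorem 4.1.** *Consider (1.1) under* **H1**, **H3** *and* **H4**, *and let $A\ge1$. For $n$ large,*

$$d_{TV}\big((\hat\Sigma,Z),\ (\hat\Sigma,\theta+n^{-1/2}\hat\Sigma^{1/2}G)\big)\le Cn^{-A}, \tag{4.1}$$

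$$\mathbf P\big(\|\hat\Sigma-\Gamma\|>Cn^{-\varepsilon/80}\big)\le Cn^{-A}. \tag{4.2}$$

*Moreover $\|\Gamma\|\le C\ln n$, and $\|\Gamma\|\le C$ under* **H5**.

In particular, $\sqrt n\,\hat\Sigma^{-1/2}(Z-\theta)$ is a standard Gaussian pivot on all Borel sets of $\mathbb R^D$, up to an error $Cn^{-A}$.

**Remark 4.1.** This accuracy also transfers the MISE. Assume **H5**, take $A=3$, and add Gaussian noise to $Z$ to reach the covariance $(1+\|\hat\Sigma\|)I/n$. Apply any rule designed for the Gaussian sequence model, and project the result on the ball of radius $n$. The MISE is then at most

$$\sup_{1\le\tau\le C}\big(\text{Gaussian risk of the rule at level }\tau/\sqrt n\big)+\sum_{i>D}\theta_i^2+C/n.$$

For $p\ge2$ and $\varepsilon\le2s/(2s+d)$, block thresholding [7] thus gives the rate $n^{-2s/(2s+d)}$. This is an improvement suggested in [10].

**4.3 Transformation II and result.** With only two moments, we replace $Y_t$ by a bounded pseudo-response. Put $n_0=\lfloor n/\ln n\rfloor$ and $n_1=n-n_0$. From the first $n_0$ observations we compute the following quantities.

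- The truncated empirical coefficients of [10] (see Lemma 5.4) at the levels below $J$. We keep the scaling coefficients, and the wavelet coefficients whose modulus exceeds $2\lambda$, where $\lambda=n^{-1/2+\varepsilon/10}$. We partition $[0,1]^d$ into cubes of side $n^{-3}$, and let $\tilde f$ be the step function that agrees with this wavelet estimator at their centers.
- The empirical characteristic function $\hat\chi(u)=n_0^{-1}\sum_{t\le n_0}e^{\mathrm iuY_t}$, and the largest $u$ in $\mathcal U=\{2^{-j}:0\le j\le\ln n\}$ such that $|\hat\chi(u)|\ge1-\varepsilon/2$.
- The number $\hat\psi=\hat\chi(u)/\int e^{\mathrm iu\tilde f}$.

If $u$ or $\hat\psi$ is undefined, the output is arbitrary. Otherwise we set, for $t>n_0$,

$$Y_t^*=\frac1u\operatorname{Im}\frac{e^{\mathrm iu(Y_t-\tilde f(X_t))}}{\hat\psi},\qquad T_t=\big(Y_t^*e_i(X_t)\big)_{2\le i\le D}.$$

Let $(Z,\hat\Sigma)$ be the output of $\mathcal R_{\varepsilon/4,\,2d+2}$ on these $n_1$ vectors, and put $\hat\tau^2=\varepsilon+(n/n_1)\|\hat\Sigma\|$. Define

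$$(Z_i^*)_{2\le i\le D}=Z+(\langle\tilde f,e_i\rangle)_{2\le i\le D}+\big(\hat\tau^2I/n-\hat\Sigma/n_1\big)^{1/2}G.$$

For $i>D$, the $Z_i^*$ are drawn independently from $\mathcal N(0,\hat\tau^2/n)$.

The *complete version* also includes the index $i=1$. For this index the coordinate of $T_t$ is $[Y_t]_{n^{(1-\varepsilon)/2}}-\tilde f(X_t)$. Both versions depend only on $n$, $\varepsilon$ and the basis.

**Theorem 4.2.** *Consider (1.1) under* **H2** *and* **H3**. *Let $f\in B^s_{p,r}(M)$ with $s\ge\max(d/2,d/p)+\varepsilon d$. For $n$ large,*

$$d_{TV}\Big(\big(\hat\tau,(Z_i^*)_{i\ge2}\big),\ \big(\hat\tau,(\theta_i+\hat\tau n^{-1/2}G_i)_{i\ge2}\big)\Big)\le Cn^{-\varepsilon/8}. \tag{4.3}$$

*With probability at least $1-Cn^{-\varepsilon/8}$ we have $\hat\tau\le C$ and, if the $\xi_t$ are independent,*

$$\hat\tau^2\le(1+2\varepsilon)\mathbf E(\xi_1^2)+2\varepsilon.$$

*If moreover $\mathbf E|\xi_1|^{2+2\varepsilon}\le\sigma^{2+2\varepsilon}$, the complete version satisfies the same conclusions with $i\ge1$.*

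The Gaussian sequence in (4.3) is the white noise model for $f-\int f$, with an observed noise level. Since $\hat\tau\le C$ with high probability, adding further noise gives a fixed level.

**Remark 4.2.** For independent $\mathcal N(0,\sigma^2)$ errors, no transformation can reach a fixed level $\tau<\sigma$. Indeed, by Jensen's inequality, the laws of the data under $f=0$ and $f=n^{-1/2}e_2$ are no further apart than $\mathcal N(0,\sigma^2)$ and $\mathcal N(1,\sigma^2)$. So the bound on $\hat\tau$ for independent errors is optimal as $\varepsilon\to0$.

**4.4 Necessity of the restrictions.**

**Theorem 4.3.** *Fix $\tau>0$ and a ball $B^s_{p,r}(M)$. There is $c>0$ such that the following holds for $n$ large and for every randomized transformation of the data.*

- **(i)** *Let the $X_t$ be independent, let the $\xi_t$ be independent $\mathcal N(0,\sigma^2)$, and let $s\le\max(d/2,d/p)$. For some $f\in B^s_{p,r}(M)$ satisfying* **H4**, *the output is at distance $d_{TV}\ge c$ from $(\theta_i+\tau n^{-1/2}G_i)_{i\ge2}$.*
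- **(ii)** *For some constant $f\in B^s_{p,r}(M)$ and some model satisfying* **H2** *and* **H3**, *the output is at distance $d_{TV}\ge c$ from $(\theta_i+\tau n^{-1/2}G_i)_{i\ge1}$.*

Part **(i)** adapts counterexamples of the type found in [5], [6] and [23] to an arbitrary level $\tau$.

**Conclusion and discussion.** The positive results are summarized below.

| Result | Assumptions | Gaussian output | Error |
|---|---|---|---|
| Theorem 4.1 | **H1**, **H3**, **H4** | about $n^{1-\varepsilon}$ coefficients | $n^{-A}$ |
| Theorem 4.2 | **H2**, **H3**, $s\ge\max(d/2,d/p)+\varepsilon d$ | all coefficients except $\int f$ | $n^{-\varepsilon/8}$ |

Since $\varepsilon$ is arbitrary, a reduction to white noise for $f-\int f$ at a level of order $n^{-1/2}$ is possible under **H2**–**H4** if and only if $s>\max(d/2,d/p)$. The results are asymptotic, and the constants have not been optimized. The proof of (4.1) and (4.2) only needs $\alpha_m\le\gamma m^{-400A/\varepsilon}$. We do not know the smallest admissible exponent.

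## 5. Proofs

**5.1 A general result.** The next theorem does not refer to (1.1). The matrix $H$ allows the vectors to depend on a pilot sample.

**Theorem 5.1.** *Let $\delta\in(0,1/2]$, $A\ge1$ and $v>0$. Let $(W_t)$ be strictly stationary with $\alpha_m\le\gamma m^{-100A/\delta}$. Let $\phi$ be a measurable map into the unit ball of a Euclidean space of any dimension. Let $H$ be a matrix with at most $n$ rows, measurable with respect to $W_-=(W_t)_{t\le0}$, such that almost surely*

$$\|H\|\le n^A,\qquad\sup_w|H\phi(w)|\le n^{1/2-\delta},\qquad\big\|H\,\mathbf E[\phi(W_1)\phi(W_1)^\top]H^\top\big\|\le v.$$

*Put $\vartheta=H\,\mathbf E\phi(W_1)$ and $\Gamma_m=H\,\mathbf{Cov}\big(m^{-1/2}\sum_{t=1}^m\phi(W_t)\big)H^\top$. Apply $\mathcal R_{\delta,A}$ to $T_t=H\phi(W_t)$, $1\le t\le n$. Then, for $n$ large, $\hat\Sigma\succeq n^{-\delta/20}I$ and*

$$d_{TV}\big((W_-,\hat\Sigma,Z),\ (W_-,\hat\Sigma,\vartheta+n^{-1/2}\hat\Sigma^{1/2}G)\big)\le Cn^{-A},$$

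$$\mathbf P\big(\|\hat\Sigma-\Gamma_n\|>Cn^{-\delta/20}\big)\le Cn^{-A},$$

*where $C$ depends only on $\delta,A,v,\gamma$.*

For example, $T_t=e(X_t)$ gives the analogue of (4.1) and (4.2) for the wavelet coefficients of any bounded density.

The core of the proof is the following inequality, in which the dimension does not appear.

**Proposition 5.1.** *Let $V_1,\dots,V_{kB}$ be random vectors adapted to a filtration $(\mathcal F_i)_{i\ge0}$. Let the vector $a$ and the matrix $\Sigma\succeq0$ be $\mathcal F_0$-measurable. Suppose that $|V_i|\le\rho$, $|a|\le\rho$ and $k\kappa^2\rho^2\le\eta/2$.*

*Let $\mathbf V_b$ have columns $V_{(b-1)k+1},\dots,V_{bk}$. Let the $(\omega_b,\Lambda_b)$ be independent copies of the pair in Lemma 4.1, independent of $\mathcal F_{kB}$. Put*

$$Q=\sum_{b=1}^B\mathbf V_b\Lambda_b\mathbf V_b^\top,\qquad S=\sum_{b=1}^B\mathbf V_b\omega_b+(\Sigma-Q)_+^{1/2}G.$$

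*Then, for every $\mathcal F_0\otimes$Borel measurable function $F$ with values in $[0,1]$,*

$$\begin{aligned}\big|\mathbf EF(S)-\mathbf EF(kBa+\Sigma^{1/2}G)\big|\le{}&\mathbf P(\Sigma-Q\not\succeq\eta I)+CB\Big(\frac{\kappa\rho}{\sqrt\eta}\Big)^{k+1}\\&+\frac C{\sqrt\eta}\sum_{i=1}^{kB}\mathbf E\big|\mathbf E(V_i\mid\mathcal F_{i-1})-a\big|,\end{aligned}$$

*where $C$ depends only on $k$.*

**Proof of Proposition 5.1:** Let $I_b$ be the indicator of the event $\Sigma-\sum_{j<b}\mathbf V_j\Lambda_j\mathbf V_j^\top\succeq\eta I$. It is nonincreasing in $b$. Define

$$S_b=\sum_{j\le b}\big(I_j\mathbf V_j\omega_j+(1-I_j)ka\big)+(B-b)ka,\qquad R_b=\Sigma-\sum_{j\le b}I_j\mathbf V_j\Lambda_j\mathbf V_j^\top.$$

Each subtracted matrix has norm at most $\eta/2$. Hence $R_b\succeq0$ always, and $R_b\succeq\eta I/2$ when $I_b=1$.

Put $h_b=\mathbf EF(S_b+R_b^{1/2}G)$. Then $h_0=\mathbf EF(kBa+\Sigma^{1/2}G)$ and

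$$|h_B-\mathbf EF(S)|\le\mathbf P(\Sigma-Q\not\succeq\eta I).$$

It remains to bound $h_b-h_{b-1}$, to which only the event $I_b=1$ contributes.

*Smoothing.* For $R\succeq\eta I/2$, let

$$g_R(x)=\mathbf E_GF(S_{b-1}-ka+x+R^{1/2}G),$$

where only $G$ is integrated. Differentiating the Gaussian density in directions $v_1,\dots,v_q$ multiplies it by a Hermite polynomial whose $\mathbb L_2$ norm is at most $\sqrt{q!}\prod_j|R^{-1/2}v_j|$. Therefore

$$|\partial_{v_1}\cdots\partial_{v_q}g_R|\le\sqrt{q!}\,(2/\eta)^{q/2}|v_1|\cdots|v_q|. \tag{5.1}$$

Write $g=g_{R_{b-1}}$. Both $I_b$ and $g$ are determined by $\mathcal F_{(b-1)k}$ and the multipliers of index below $b$. The contribution of $\{I_b=1\}$ to $h_{b-1}$ is $\mathbf E[I_bg(ka)]$. Its contribution to $h_b$ is $\mathbf E[I_b\,\varphi(1)]$, where

$$\varphi(t)=g_{R(t)}(t\mathbf V_b\omega_b),\qquad R(t)=R_{b-1}-t^2\mathbf V_b\Lambda_b\mathbf V_b^\top,\qquad0\le t\le1.$$

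*Averaging over the multipliers.* Let $\partial$ be the vector of derivatives along the $k$ columns of $\mathbf V_b$. By the heat equation,

$$\varphi'(t)=\big[(\omega_b^\top\partial-t\,\partial^\top\Lambda_b\partial)g_{R(t)}\big](t\mathbf V_b\omega_b).$$

By induction, $\varphi^{(q)}(t)=[P_q(t,\partial)g_{R(t)}](t\mathbf V_b\omega_b)$, where the polynomial $P_q$ is defined by

$$\frac{d^q}{dt^q}e^{t\omega_b^\top x-t^2x^\top\Lambda_bx/2}=P_q(t,x)\,e^{t\omega_b^\top x-t^2x^\top\Lambda_bx/2}.$$

It is a linear combination of the products $(\omega_b^\top x-t\,x^\top\Lambda_bx)^{q-2j}(x^\top\Lambda_bx)^j$. Since $\kappa\rho\le\sqrt\eta$, (5.1) gives

$$|\varphi^{(k+1)}(t)|\le C\big((|\omega_b|+\kappa)\rho/\sqrt\eta\big)^{k+1}.$$

By Lemma 4.1(a), $\sum_{q\le k}\mathbf EP_q(0,x)/q!=P(x)$. We apply Taylor's formula to $\varphi$ and integrate over $(\omega_b,\Lambda_b)$. By Lemma 4.1(b),

$$\big|\mathbf E[I_b\,\varphi(1)]-\mathbf E[I_b\,(P(\partial)g)(0)]\big|\le C(\kappa\rho/\sqrt\eta)^{k+1}.$$

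*Averaging over the data.* Each term of $(P(\partial)g)(0)$ is a multiple of $\partial_{V_{i_1}}\cdots\partial_{V_{i_q}}g(0)$, with distinct indices $(b-1)k<i_1<\dots<i_q\le bk$. This expression is linear in $V_{i_q}$. Its other factors, and $I_b$, are determined by $\mathcal F_{i_q-1}$ and by multipliers independent of $\mathcal F_{kB}$.

By (5.1), replacing $V_{i_q}$ by $a$ therefore changes the expectation by at most

$$C\eta^{-1/2}\,\mathbf E|\mathbf E(V_{i_q}\mid\mathcal F_{i_q-1})-a|.$$

We then replace $V_{i_{q-1}},\dots,V_{i_1}$ in turn. This transforms $(P(\partial)g)(0)$ into $\sum_{q\le k}\partial_{ka}^qg(0)/q!$, which is within $C(\rho/\sqrt\eta)^{k+1}$ of $g(ka)$. Summing over $b$ completes the proof. □

**Proof of Theorem 5.1:**

*Bound for $\Gamma_m$.* Let $C_l=H\,\mathbf{Cov}(\phi(W_0),\phi(W_l))H^\top$. The Cauchy–Schwarz inequality and Lemma 5.2 give

$$\|C_l\|\le C\min\big(1,(l_0/|l|)^{100A/\delta}\big),\qquad l_0=n^{\delta/50}\le\ell^{1/5}.$$

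So $\sum_l\|C_l\|\le Cl_0$ and $\sum_l|l|\,\|C_l\|\le Cl_0^2$. Since $\Gamma_m=\sum_{|l|<m}(1-|l|/m)C_l$, we obtain

$$\|\Gamma_L\|\le C\ell^{1/5},\qquad\|\Gamma_L-\Gamma_n\|\le C/\ell. \tag{5.2}$$

We also have $|\vartheta|^2\le v$ and $|U_i|^2\le Ln^{1-2\delta}\le Cn\ell^{-18}$.

*Conditional moments.* Let $\mathcal F_i=\sigma(W_t,\ t\le i(L+\ell))$. Block $i$ is separated from $\mathcal F_{i-1}$ by $\ell$ time steps, and $\alpha_\ell\le\gamma n^{-10A}$.

Apply Lemma 5.2(ii) to the normalized block sum of the $\phi(W_t)$, and to its tensor square with the Hilbert–Schmidt norm. Since $H$ is $\mathcal F_0$-measurable, it can be taken out of the conditional expectations. This gives

$$\mathbf E\big|\mathbf E(U_i\mid\mathcal F_{i-1})-\sqrt L\vartheta\big|+\mathbf E\big\|\mathbf E(U_iU_i^\top\mid\mathcal F_{i-1})-\Gamma_L-L\vartheta\vartheta^\top\big\|\le Cn^{2A}L\alpha_\ell\le Cn^{-7A}. \tag{5.3}$$

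For $i<j$, conditioning first on $\mathcal F_{j-1}$ and using $|U_i|\le n$, we deduce

$$\mathbf E\big\|\mathbf E(U_iU_j^\top\mid\mathcal F_{i-1})-L\vartheta\vartheta^\top\big\|\le Cn^{-6A}. \tag{5.4}$$

*Concentration of $Q_0$ and $Q_1$.* Each of these matrices is a sum of $B'\ge cn/\ell^3$ terms

$$N_b=(kB')^{-1}\mathbf U_b\Lambda_b\mathbf U_b^\top,\qquad0\preceq N_b\preceq C\ell^{-9}I.$$

Let $\mathbf E_b$ denote expectation given $\mathcal F_{(b-1)k}$ and the multipliers of index below $b$. By (5.3), (5.4) and Markov's inequality, outside an event of probability $Cn^{-A}$, the sum $\sum_b\mathbf E_bN_b$ is within $1/\ell$ of

$$k^{-1}\big(\operatorname{tr}(\mathbf E\Lambda)\,\Gamma_L+(\mathbf 1^\top\mathbf E\Lambda\,\mathbf 1)\,L\vartheta\vartheta^\top\big).$$

We have $\operatorname{tr}\Lambda_0=k$, $\Lambda_0\mathbf 1=0$ and $L/\kappa=1/\ell$. By Lemma 4.1(b), the last matrix is therefore within $C/\ell$ of $\Gamma_L$.

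Outside the same event, the martingale $\sum_b(N_b-\mathbf E_bN_b)$ has a predictable quadratic variation of norm at most $C\ell^{-9}\|\sum_b\mathbf E_bN_b\|\le C\ell^{-8}$. Lemma 5.3 with $x=1/\ell$ yields

$$\mathbf P\Big(\max_{i=0,1}\|Q_i-\Gamma_L\|>C/\ell\Big)\le Cn^{-A}+4ne^{-c\ell^6}\le Cn^{-A}. \tag{5.5}$$

Since $1\le n/n'\le1+C/\ell$, the claims on $\hat\Sigma$ follow from (5.2), (5.5) and $\hat\Sigma\succeq2\eta I$.

*Gaussian approximation.* We apply Proposition 5.1 to the last $B$ groups, with

$$V_i=U_{kB_0+i}/\sqrt{kB},\qquad a=\sqrt{L/(kB)}\,\vartheta,\qquad\Sigma=Q_0+2\eta I,\qquad\rho=C\ell^{-8}.$$

The filtration is $(\mathcal F_{kB_0+i})_{i\ge0}$, enlarged by the first $B_0$ multipliers. This enlargement does not affect (5.3).

The first error term is $O(n^{-A})$ by (5.5), and the third is $O(n^{-A})$ by (5.3). Since $\kappa\rho/\sqrt\eta\le C\ell^{-4}$, the second is at most $Cn^{1-2\delta k/5}\le Cn^{-A}$. Finally $kBa=\sqrt{n'}\,\vartheta$, so dividing by $\sqrt{n'}$ gives the theorem. □

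**5.2 Proof of Theorem 4.1.** We use the following variance bounds here and in Section 5.3.

**Lemma 5.1.** *Assume* **H3**. *Let $h$ be in the span of $e_1,\dots,e_D$, let $w$ be a bounded function, and let $\zeta_t=\zeta(\xi_t)$ be centered and square integrable. Complex $w$ and $\zeta$ are allowed. For every $m\ge1$,*

$$\mathbf{Var}\Big(m^{-1/2}\sum_{t=1}^m(wh)(X_t)\Big)\le C\|w\|_\infty^2\|h\|_2^2\ln n,$$

$$\mathbf E\Big|m^{-1/2}\sum_{t=1}^m(wh)(X_t)\zeta_t\Big|^2\le\|w\|_\infty^2\|h\|_2^2\sum_{l\in\mathbb Z}|\mathbf E\zeta_0\bar\zeta_l|.$$

*Under* **H5**, *the factor $\ln n$ can be removed.*

Write $Y_th(X_t)=(fh)(X_t)+h(X_t)\xi_t$. By **H1**, **H3** and Lemma 5.2, $\sum_l|\mathbf E\xi_0\xi_l|\le C$. Lemma 5.1 thus gives both bounds on $\|\Gamma\|$.

By (3.1), $|T_t|\le Cn^{1/2-3\varepsilon/8}\le n^{1/2-\varepsilon/4}$ for $n$ large. Also $\mathbf ET_1T_1^\top\preceq(K^2+\mathbf E\xi_1^2)I$. So Theorem 5.1 applies with $\phi(W_t)=T_t/\sqrt n$ and $H=\sqrt n\,I$.

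By **H1**, **H4** and (3.1), $\mathbf E|T_1-Y_1e(X_1)|^2$ tends to zero faster than any power of $n$. The same is then true of $|\vartheta-\theta|$ and $\|\Gamma_n-\Gamma\|$, which proves (4.2). Since $\hat\Sigma\succeq I/n$, replacing $\vartheta$ by $\theta$ changes the conditional Gaussian law by at most $n|\vartheta-\theta|$ in total variation. This proves (4.1). □

**5.3 Proof of Theorem 4.2.** We treat both versions together. Statements about the index $i=1$ concern the complete version only.

*The pilot.* Let $\chi$ and $\psi$ be the characteristic functions of $Y_1$ and $\xi_1$, so that $\chi(u)=\psi(u)\int e^{\mathrm iuf}$. Let $\mathcal E$ be the event that all the empirical coefficients of the pilot are within $\lambda$ of the true ones and that $\max_{\mathcal U}|\hat\chi-\chi|\le n^{-1/3}$.

Lemma 5.2 gives $\mathbf{Var}(\hat\chi(u))\le C/n_0$ for each fixed $u$. With Lemma 5.4 and Chebyshev's inequality, we get $\mathbf P(\mathcal E^c)\le Cn^{-\varepsilon/8}$. From now on we work on $\mathcal E$.

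The thresholded estimate of a wavelet coefficient $d_{j,\nu}$ has error at most $\min(C\lambda,|d_{j,\nu}|)$. By (3.2), this also holds at the levels $j\ge J$, where the estimate is $0$. With $x=2^{jd}$, the error $g_j$ at level $j$ thus satisfies

$$\|g_j\|_\infty\le C\min(\lambda x^{1/2},x^{-\varepsilon}),\qquad\|g_j\|_2\le C\min(\lambda x^{1/2},x^{-1/2-\varepsilon}).$$

Consequently $\|g_j\|_4^2\le\|g_j\|_\infty\|g_j\|_2\le C\lambda\min(\lambda x,x^{-\varepsilon})$.

The scaling coefficients contribute $O(\lambda)$ uniformly. The wavelet estimator has gradient at most $Cn^{3/2}$, so passing to $\tilde f$ contributes $O(n^{-3/2})$. Summing geometric series, we find that $g=f-\tilde f$ satisfies

$$\|g\|_\infty\le C\lambda^{2\varepsilon/(1+2\varepsilon)}\le Cn^{-\varepsilon/2},\qquad\|g\|_4^2\le C\lambda^{1+\varepsilon/(1+\varepsilon)}\le Cn^{-1/2-\varepsilon/4}. \tag{5.6}$$

Since $|1-\chi(u)|\le u(K+\sigma)$, the selected $u$ exists and satisfies $c\le u\le1$. Moreover $|\int e^{\mathrm iuf}|\ge|\chi(u)|\ge1/2$. So $\hat\psi$ is defined, $|\hat\psi|\ge1-\varepsilon/2$, and

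$$z:=\frac{\psi(u)}{\hat\psi}=\frac{\chi(u)}{\hat\chi(u)}\cdot\frac{\int e^{\mathrm iu\tilde f}}{\int e^{\mathrm iuf}}\qquad\text{satisfies}\qquad|z-1|\le C(n^{-1/3}+\|g\|_1)\le Cn^{-1/4}. \tag{5.7}$$

*Application of Theorem 5.1.* Let $n\phi(y,x)$ be the vector with coordinates

$$\cos(u'y)\mathbf 1_\Delta(x)e_i(x),\qquad\sin(u'y)\mathbf 1_\Delta(x)e_i(x),\qquad\mathbf 1_\Delta(x),\qquad[y]_{n^{(1-\varepsilon)/2}},$$

where $u'\in\mathcal U$, $i\le D$, and $\Delta$ ranges over the $n^{3d}$ cubes. This map is deterministic, and $|\phi|\le1$ for $n$ large.

Since $\tilde f$ is constant on each cube, $T_t=H\phi(Y_t,X_t)$ for a matrix $H$ determined by the pilot sample. Each row of $H$ has $O(n^{3d})$ nonzero entries, all of size $O(n)$. Hence $\|H\|\le n_1^{2d+2}$. The other two conditions of Theorem 5.1 follow from $|Y_t^*|\le C$, (3.1) and **H2**.

For the analysis we set $H=0$ on $\mathcal E^c$, which changes the output with probability at most $\mathbf P(\mathcal E^c)$. Theorem 5.1 now applies, with time shifted by $n_0$. By their definition, $\vartheta$ and $\Gamma_{n_1}$ are computed as if $\tilde f$, $u$ and $\hat\psi$ were deterministic. We do so in the next two steps.

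*The mean.* With $\zeta_t=e^{\mathrm iu\xi_t}-\psi(u)$, we have

$$Y_t^*=\mu(X_t)+\operatorname{Im}\frac{e^{\mathrm iug(X_t)}\zeta_t}{u\hat\psi},\qquad\mu=\frac{\operatorname{Im}(ze^{\mathrm iug})}u=\frac{\operatorname{Im}z}u+g+O\big(|z-1||g|+g^2\big).$$

For $i\ge2$, we have $\vartheta_i=\langle\mu,e_i\rangle$, and $e_i$ is orthogonal to the constants. For $i=1$, the truncation bias is at most $Cn^{-(1-\varepsilon)(1+2\varepsilon)/2}\le Cn^{-1/2-\varepsilon/4}$. By (5.6) and (5.7), summing over the indices in use,

$$\Big(\sum_{i\le D}\big(\vartheta_i+\langle\tilde f,e_i\rangle-\theta_i\big)^2\Big)^{1/2}\le Cn^{-1/2-\varepsilon/8}. \tag{5.8}$$

We also have $\|\mu\|_\infty\le Cn^{-\varepsilon/2}$.

*The variance.* Take a unit vector $(h_i)$, with $h_1=0$ in the first version. Put $h=\sum_{2\le i\le D}h_ie_i$ and $\xi_t^*=\operatorname{Im}(\zeta_t/(u\hat\psi))$. The scalar product of $(h_i)$ with $T_t$ equals $h_1\xi_t+h(X_t)\xi_t^*+r_t$, where

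$$r_t=(\mu h)(X_t)+h(X_t)\operatorname{Im}\frac{(e^{\mathrm iug(X_t)}-1)\zeta_t}{u\hat\psi}+h_1g(X_t)+h_1\big([Y_t]_{n^{(1-\varepsilon)/2}}-Y_t\big).$$

The variance of $n_1^{-1/2}\sum_tr_t$ tends to zero uniformly. For the first three terms this follows from Lemma 5.1. For the last one it follows from Lemma 5.2, since its $\mathbb L_{2+\varepsilon}$ norm tends to zero.

The sums of $h_1\xi_t$ and of $h(X_t)\xi_t^*$ are uncorrelated, because $\int h=0$ and the noise is independent of the design. By Lemma 5.1,

$$\|\Gamma_{n_1}\|\le\max\Big(\sum_l|\mathbf E\xi_0^*\xi_l^*|,\ \sum_l|\mathbf E\xi_0\xi_l|\Big)+o(1),$$

where the second sum appears only in the complete version. By Lemma 5.2, the sums that appear are bounded.

If the errors are independent, only $l=0$ contributes, and

$$\mathbf E(\xi_0^*)^2\le\frac{1-|\psi(u)|^2}{u^2|\hat\psi|^2}\le\frac{\mathbf E\xi_0^2}{(1-\varepsilon/2)^2}\le(1+2\varepsilon)\mathbf E\xi_0^2.$$

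Together with Theorem 5.1, this proves the bounds on $\hat\tau$.

*Conclusion.* By Theorem 5.1, up to an error $Cn^{-\varepsilon/8}$, we may suppose that $Z$ has law $\mathcal N(\vartheta,\hat\Sigma/n_1)$ given the pilot sample and $\hat\Sigma$. The $Z_i^*$ are then conditionally independent Gaussian variables with variance $\hat\tau^2/n\ge\varepsilon/n$.

By (3.2), $(\sum_{i>D}\theta_i^2)^{1/2}\le Cn^{-1/2-\varepsilon/4}$. With (5.8), the sequence of conditional means is therefore within $Cn^{-1/2-\varepsilon/8}$ of $(\theta_i)$ in $\ell_2$. Such a shift costs at most $Cn^{-\varepsilon/8}$ in total variation, and (4.3) follows. □

**5.4 Proof of Theorem 4.3.**

**(i)** Let $R$ be a large constant, and choose $j$ with $Rn\le2^{jd}<2^dRn$. The constants $c,C$ below do not depend on $R$.

*Case $s\le d/p$.* Compare $f=0$ with $f=c2^{-jd/2}\Psi_{j,\nu}$, which is admissible for small $c$. The data are the same unless some $X_t$ falls in the support of $\Psi_{j,\nu}$, so their laws are within $C/R$. The two Gaussian sequences are at distance at least $cR^{-1/2}$. A randomization cannot increase total variation, so the claim follows for $R$ large.

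*Case $s\le d/2$.* Choose $N\ge c2^{jd}$ wavelets of level $j$ with disjoint supports. For $R$ large, $N\ge2n$. Let $f=b\sum_\nu\epsilon_\nu\Psi_{j,\nu}$, where $b=c2^{-jd}$ and the $\epsilon_\nu$ are independent fair signs. All these functions are admissible. Say that a guess $(\hat\epsilon_\nu)\in\{-1,1\}^N$ *wins* if $\sum_\nu\hat\epsilon_\nu\epsilon_\nu>0$.

In the Gaussian model, guess the signs of the observed coefficients. The products $\hat\epsilon_\nu\epsilon_\nu$ are *i.i.d.*, with mean of order $b\sqrt n$. By the Berry–Esseen theorem, this guess wins with probability at least $1/2+cR^{-1/2}-o(1)$.

In the regression model, the $\epsilon_\nu$ are independent given the data. Let $m_\nu$ be their conditional means. Then $\mathbf E|m_\nu|$ is the total variation distance between the laws of the data given $\epsilon_\nu=1$ and given $\epsilon_\nu=-1$. Adding the contributions of the $n$ observations gives

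$$\mathbf E|m_\nu|\le Cnb\|\Psi_{j,\nu}\|_1\le Cnb2^{-jd/2}.$$

At least $N/2$ supports contain no design point, and their signs remain fair. Condition on the data and on an arbitrary randomized guess, and replace the other signs by fair ones, one at a time. A sum of at least $N/2$ fair signs takes each value with probability at most $C/\sqrt N$. So each replacement changes the winning probability by at most $C|m_\nu|/\sqrt N$.

When all signs are fair, the winning probability is at most $1/2$. Hence every guess based on the data wins with probability at most

$$1/2+C\sqrt N\,nb2^{-jd/2}\le1/2+C/R.$$

For $R$ large, this is smaller than the Gaussian value by a fixed amount, which proves the claim.

**(ii)** Let the design be independent. Put $m=\lfloor\ln n/(2\beta)\rfloor$, and let the $\epsilon_t$ be independent Bernoulli variables with mean $1/(4n)$. Define

$$I_t=\max(\epsilon_{t-m+1},\dots,\epsilon_t),\qquad q=\mathbf EI_t\asymp\frac{\ln n}n,\qquad\xi_t=\frac{\sigma(I_t-q)}{\sqrt q},\qquad f\equiv\sigma\sqrt q.$$

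Then **H2** holds, and $\alpha_l=0$ for $l\ge m$. Outside an event of probability at most $m/(4n)$, the sequence $(I_t)_{t\ge1}$ coincides with a function of $(\epsilon_t)_{t\ge1}$. So, for $1\le l<m$ and $n$ large,

$$\alpha_l\le m/(2n)\le\gamma n^{-1/2}\le\gamma e^{-\beta l},$$

and **H3** holds.

With probability at least $1/2$, all the observed $Y_t$ vanish. The data are thus within $1/2$ of those generated by $f=0$ and $\xi=0$. But the distance between the two Gaussian sequences tends to $1$, because $nq\to\infty$. □

**5.5 Proof of the auxiliary results.**

**Proof of Lemma 4.1:** Let $P_*$ be the Taylor polynomial of degree $k$ of $\exp(\mathbf 1^\top x-x^\top\Lambda_0x/2)$. Up to degree two, both $P$ and $P_*$ equal

$$1+\sum_ix_i+\frac k{k-1}\sum_{i<j}x_ix_j.$$

Let $\pi_*=c_*\kappa^{-3}$, and expand in multi-indices

$$\Big(P_*+\frac{P-P_*}{\pi_*}\Big)(y/\kappa)=1+\sum_{1\le|\nu|\le k}b_\nu\frac{y^\nu}{\nu!}.$$

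Since $P-P_*$ has no term of degree below three, $\max_\nu|b_\nu|\le C(\kappa^{-1}+c_*^{-1})$, where $C$ depends only on $k$. Put $b_0=0$.

Let $\gamma_k$ be the standard Gaussian measure on $\mathbb R^k$. Define the Hermite polynomials $H_\nu$ by $e^{w^\top y-|y|^2/2}=\sum_\nu H_\nu(w)y^\nu/\nu!$. Those with $|\nu|\le k$ are linearly independent on $[-1,1]^k$. Hence there is a unique polynomial $h$ of degree at most $k$ such that

$$\int_{[-1,1]^k}hH_\nu\,d\gamma_k=b_\nu,\qquad|\nu|\le k,$$

and $|h|\le C\max_\nu|b_\nu|$ on the cube.

Fix $c_*$ large, and then take $\kappa$ large, so that $|h|\le1$ on the cube and $\pi_*\le1$. Then $(1+h\mathbf 1_{[-1,1]^k})\gamma_k$ is a probability measure. Let $\omega'$ have this law, and set

$$(\omega,\Lambda)=\begin{cases}(\mathbf 1,\Lambda_0)&\text{with probability }1-\pi_*,\\(\kappa\omega',\kappa^2I)&\text{with probability }\pi_*.\end{cases}$$

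The two cases have Taylor polynomials $P_*$ and $P_*+(P-P_*)/\pi_*$, whose weighted average is $P$. This proves **(a)**. Part **(b)** holds because the law of $\omega'$ is at most $2\gamma_k$ and $\pi_*\kappa^2=c_*/\kappa$. □

**Proof of Lemma 5.1:** By (3.1), $\|h\|_\infty^2\le Cn\|h\|_2^2$. By the Cauchy–Schwarz inequality and Lemma 5.2, the covariance of $(wh)(X_t)$ at lag $l\ge1$ is at most $\|w\|_\infty^2\|h\|_2^2\min(1,Cn\alpha_l)$. Summing over $l$ gives the first bound.

Under **H5**, the bilinear form $\mathbf{Cov}(h_1(X_0),h_2(X_l))$ has norm at most $K'+1$ on $\mathbb L_1\times\mathbb L_1$ and at most $C\alpha_l$ on $\mathbb L_\infty\times\mathbb L_\infty$. By the Riesz–Thorin theorem, its norm on $\mathbb L_2\times\mathbb L_2$ is at most $C\sqrt{\alpha_l}$, which is summable.

For the second bound, expand the square, use the independence of the design and the noise, and bound each design factor by $\|wh\|_2^2$. □

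**Appendix.** We state the known results used above.

**Lemma 5.2.** *Let $\mathcal A$ and $\mathcal B$ be σ-algebras with strong mixing coefficient $\alpha$. There is an absolute constant $C$ with the following properties.*

- **(i)** ([12]) *If $U$ is $\mathcal A$-measurable, $V$ is $\mathcal B$-measurable and $2<q\le\infty$, then $|\mathbf{Cov}(U,V)|\le C\alpha^{1-2/q}\|U\|_q\|V\|_q$.*
- **(ii)** ([14]) *If such $U$ and $V$ are bounded and take values in a separable Hilbert space, then $|\mathbf E\langle U,V-\mathbf EV\rangle|\le C\alpha\|U\|_\infty\|V\|_\infty$. Taking for $U$ the direction of $\mathbf E(V\mid\mathcal A)-\mathbf EV$ gives $\mathbf E|\mathbf E(V\mid\mathcal A)-\mathbf EV|\le C\alpha\|V\|_\infty$.*

**Lemma 5.3** ([25]). *Let $S$ be a sum of symmetric $D\times D$ martingale differences of norm at most $b$, and let $\langle S\rangle$ be the sum of their conditional expected squares. For $x,w>0$,*

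$$\mathbf P\big(\|S\|\ge x,\ \|\langle S\rangle\|\le w\big)\le2D\exp\Big(-\frac{x^2/2}{w+bx/3}\Big).$$

**Lemma 5.4** ([10, Proposition 5.2]). *Assume* **H2**, **H3** *and* **H4**. *For a function $h$, let*

$$\hat c_h=\frac1m\sum_{t=1}^mY_th(X_t)\mathbf 1_{\{|Y_th(X_t)|\le\sqrt m/\ln m\}}.$$

*If $h$ is a scaling function of level $j$ with $2^{jd}\le m$, then $\mathbf E(\hat c_h-\langle f,h\rangle)^2\le C(\ln m)^2/m$. If $h$ is a wavelet of such a level, then*

$$\mathbf P\big(|\hat c_h-\langle f,h\rangle|\ge C\ln m/\sqrt m\big)\le Cm^{-4}.$$

The constants in the proof given in [10] depend only on $\sigma,K,\gamma,\beta$ and the basis.
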